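# Islands in Decision Maps: Lower Bounds and Constructions for Continuous Inverse Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepView and related methods draw a classifier by evaluating it on a surface that passes through the data. Separate islands of one class in such a picture are easily taken for a property of the model. We determine, up to a constant factor, how many islands the picture itself must create in the worst case. For every continuous map from the square whose image contains $n$ affinely independent points, some *linear* classifier is displayed with at least $\lceil (n+2)/6\rceil$ islands of one class, each reaching the highest certainty in the picture. The bound persists when the surface is adapted to the classifier, provided that the adaptation is continuous and ignores the names of the classes. We construct surfaces with at most $\lceil 2n/9\rceil$ islands for every linear classifier, and three-dimensional pictures with at most one. For the Student-t inverse map of DeepView, the worst case over layouts and linear classifiers is $\Theta(n^2)$ in the plane.

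## 1 Introduction

A scatter plot with the predicted class in the background is one of the most accessible descriptions of a classifier. DeepView, due to Schulz, Hinder and Hammer [1], provides such plots for deep networks. It projects the data to the plane, fits an approximate inverse of the projection, and colours each position by the prediction at its image under this inverse. Much of what one reads from the result is topological: in [1], an island is taken to indicate overfitting, and a pocket around an adversarial example prompts a closer inspection.

Such a picture shows only a surface in the input space, and a connected decision region may meet that surface in several pieces. One may hope that a better projection or a better inverse would remove these artifacts, at least for simple models. Linear classifiers are the natural test. Their decision regions are convex, so any fragmentation is caused by the picture.

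We show how far this hope can be met for $n$ affinely independent data points. Affine independence is the generic situation when, as in the experiments of [1], there are fewer images than pixels per image.

(i) Every continuous planar inverse map through the data displays some linear classifier with at least $\lceil (n+2)/6\rceil$ islands of maximal certainty. This follows from an equioscillation theorem for the square, which also covers maps that depend continuously and symmetrically on the classifier.

(ii) For every layout of distinct interior points, some inverse map has at most $\lceil 2n/9\rceil$ islands for all linear classifiers. The lower bound is thus optimal up to an asymptotic factor $4/3$. In three dimensions, one island suffices.

(iii) For unfavourable layouts, the inverse map of DeepView produces order $n^d$ islands in a $d$-dimensional picture of a linear classifier, and this order is the largest possible.

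## 2 Related Work

Decision maps based on inverse projections appear in [1, 2, 3]. Their fragmentation has been observed experimentally, and remedies have been proposed [3, 4]. Wang and Telea [5] give evidence that existing inverse projections cover only surface-like sets. We know of no previous bound on the number of islands that grows with $n$ and applies to all continuous inverse maps.

The closest mathematical work concerns the case of a single island. This is the two-piece property of Banchoff and Kuiper [6, 7]. Its analogue for graphs is the parameter of van der Holst, Laurent and Schrijver [8], which is at most three for planar graphs. Borsuk–Ulam arguments for such parameters were developed in [9, 10].

Bounds with many pieces are known under additional structure. For linear interpolation on a triangulation whose vertices are the data, the four colour theorem gives an independent set of size $n/4$, and hence $n/4$ islands. For eigenspaces, the eigenvalue equation turns large dimension into many nodal domains [11, 12]. Neither argument applies to an arbitrary surface, and our construction shows that the bound $n/4$ is false in general. A one-dimensional counterpart of our main theorem is the zigzag theorem of [13]: every $n$-dimensional space of sequences tending to zero contains a nonzero sequence that attains its maximal modulus $n$ times with alternating signs.

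## 3 Islands: counting the pieces of a displayed decision region

The picture is $\Omega=[-1,1]^d$, with $d=2$ unless stated otherwise. The space $C(\Omega)$ of continuous functions carries the maximum norm $\|\cdot\|_\infty$. An *inverse map* is any continuous $g:\Omega\to\mathbb R^D$. A *linear classifier* is an affine function $h:\mathbb R^D\to\mathbb R$, read as a logit. Its sign gives the class and its modulus the certainty. The picture displays $h\circ g$.

**Definition 1.** Let $F\in C(\Omega)$. An *island* of $F$ is a connected component of $\{F>0\}$. A *region* of $F$ is an island of $F$ or of $-F$. A region is *peaked* if it contains a point with $|F|=\|F\|_\infty$. For an inverse map $g$, let $\operatorname{isl}(g)$ be the supremum, over all linear classifiers $h$, of the number of islands of $h\circ g$.

Islands may contain data points and may touch the border of the picture. Peaked islands are robust. If $F$ has $k$ of them and $c=\|F\|_\infty$, then every continuous function at distance less than $c/2$ from $F-c/2$ has at least $k$ islands. Indeed, its positive set contains the peaks and lies in $\{F>0\}$.

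### 3.1 Scheme of the lower bound

Up to scaling, the possible logits on $n$ affinely independent points form a sphere $S^{n-1}$. Exchanging the two classes is the antipodal map. The difficulty is that regions appear, merge and surround each other as the classifier moves on this sphere. We proceed in four steps.

1. On a fine grid, attach to every vertex of nearly maximal certainty a connected set inside its region. This set moves continuously with the classifier, even when regions merge.
2. Encode each set by a point of $\mathbb R^3$. By planarity, sets of opposite classes receive different points.
3. Sort the points lexicographically and apply the Borsuk–Ulam theorem. For some classifier there must be at least $(n+2)/3$ of them.
4. Refine the grid and pass to the limit.

## 4 Inverse dimensionality reduction

All statements of this section are proved in the appendix.

### 4.1 A lower bound for all continuous inverse maps

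**Theorem 1.** *Let $d=2$, and let $u\mapsto F_u$ be a continuous map from $S^{n-1}$ to $C(\Omega)\setminus\{0\}$ with $F_{-u}=-F_u$. Then some $F_u$ has at least $\lceil (n+2)/3\rceil$ peaked regions. Consequently, some $F_u$ has at least $\lceil (n+2)/6\rceil$ peaked islands.*

In particular, every $n$-dimensional subspace of $C(\Omega)$ contains a function that attains its maximal modulus in at least $(n+2)/3$ different nodal domains. The family need not be linear in $u$, which allows the surface to depend on the classifier.

**Corollary 1.** *Let $d=2$, let $x_1,\dots,x_n\in\mathbb R^D$ be affinely independent, and put $N=\lceil (n+2)/6\rceil$.*

*(a) If the image of an inverse map $g$ contains all $x_i$, then $h\circ g$ has at least $N$ peaked islands for some linear classifier $h$.*

*(b) Let each $h\ne0$ be assigned an inverse map $g_h$ whose image contains all $x_i$. Suppose that $h\mapsto g_h$ is continuous in the uniform norm and that $g_{-h}=g_h$. Then for every $c>0$ there is an $h$ with $\max_i|h(x_i)|=c$ such that $h\circ g_h$ has at least $N$ peaked islands.*

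*(c) Let each $h$ be assigned an inverse map $g_h$. Suppose only that $g_h\to g_0$ uniformly as $h\to0$ and that the image of $g_0$ contains all $x_i$. Then some $h\circ g_h$ has at least $N$ islands.*

Parts (b) and (c) address the discriminative step of DeepView. There the classifier influences the surface through a matrix of distances, which combine Euclidean lengths with Jensen–Shannon distances of predictions along straight lines. This matrix is continuous in $h$ and is the same for $h$ and $-h$. Hence (b) applies to every procedure that turns it continuously into an inverse map through the data. A numerical optimizer need not be continuous everywhere. Part (c) needs continuity only at the matrix for $h=0$, but the classifier it provides has low certainty.

Some assumption of this kind is necessary. For a single given $h$, one can sort the data by $h(x_i)$ and let $g$ run along the resulting polygonal path as a function of the first coordinate. This gives at most one island.

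Exact reconstruction is not needed in (a), since one may apply it to any $n$ affinely independent points of the image. The count also holds for the pixels of a picture made by any method that samples the same points for all classifiers, continuous or not, if $n$ of these points are affinely independent. To see this, interpolate linearly on the triangulated pixel grid. Every island then contains a pixel, and horizontally or vertically adjacent positive pixels lie in the same island.

### 4.2 Inverse maps with few islands

To see how much of the lower bound can be attained, we place the data, nine at a time, on quadratic images of the two-dimensional sphere. The preimage of a half-space has at most two pieces on each sphere.

**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb R^D$ be arbitrary and let $y_1,\dots,y_n$ be distinct interior points of $\Omega$. There is an inverse map $g$ with $g(y_i)=x_i$ for all $i$ and*
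$$\operatorname{isl}(g)\le\lceil 2n/9\rceil\quad\text{if } d=2,\qquad\qquad \operatorname{isl}(g)=1\quad\text{if } d=3 .$$

For affinely independent data and any such planar layout, we therefore have
$$\left\lceil\frac{n+2}{6}\right\rceil\ \le\ \min_{g:\ g(y_i)=x_i}\operatorname{isl}(g)\ \le\ \left\lceil\frac{2n}{9}\right\rceil .$$
The two sides agree for all $n\le9$ and for $n=11,12,13,17,18$. The case $d=3$ applies the classical link between complete edge graphs and the two-piece property [6]. We include it to show that the obstruction is specific to the plane.

### 4.3 The Student-t inverse map

With the exponent $b=1$ used in the experiments of [1], the inverse map of DeepView is
$$\pi^{-1}(y)=\frac{\sum_{i=1}^n w_i(y)\,\theta_i/\sigma_i}{\sum_{i=1}^n w_i(y)/\sigma_i},\qquad w_i(y)=\frac1{1+a\|y-\rho_i\|^2}. \tag{1}$$
Here $a,\sigma_i>0$, the centres $\rho_i$ lie in $\mathbb R^d$, and $\theta_i\in\mathbb R^D$. The kernel is strictly positive definite. So if the centres are distinct layout points, the $\theta_i$ can be chosen to reconstruct the data exactly.

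**Theorem 3.** *Every map of the form (1) satisfies $\operatorname{isl}(\pi^{-1})\le 6(4n+4d)^d$. Suppose that $n\ge12d$, that each coordinate axis carries at least $\lfloor n/d\rfloor$ distinct centres, and that the image contains $n$ affinely independent points. Then, for all $a$ and $\sigma_i$,*
$$\operatorname{isl}(\pi^{-1})\ge\left(\frac n{4d}-3\right)^d .$$

Thus (1) can miss the planar optimum by a factor of order $n$. In three dimensions its worst case becomes cubic, while the optimum drops to one. The theorem concerns prescribed centres, and we do not claim that the projection step typically produces them. Its islands may also be very small and faint.

## 5 Examples

Table 1 evaluates the bounds at the sample sizes of the two visualizations in [1]. We assume that all $n$ images are reconstructed and are affinely independent. Since $n\le D+1$, the latter holds almost surely after adding any amount of Gaussian noise.

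| Setting | $n$ | $D$ | Every inverse map | Map of Theorem 2 | Map (1), half of the centres on each axis |
|---|---|---|---|---|---|
| CIFAR-10 | 300 | 3072 | $\ge51$ | $\le67$ | $\ge1191$ |
| Fashion-MNIST | 600 | 784 | $\ge101$ | $\le134$ | $\ge5184$ |

*Table 1: Proved bounds on the number of islands for the worst linear classifier.*

In all these cases the score $Q_{\text{data}}$ of [1], which compares predictions at the data with predictions at their reconstructions, equals 100%. It therefore cannot detect the effect. The table makes no statement about the particular networks examined in [1].

## 6 Conclusion

Among continuous planar inverse maps through $n$ affinely independent points, the best worst-case number of islands for linear classifiers lies between $\lceil (n+2)/6\rceil$ and $\lceil 2n/9\rceil$. The quadratic worst case of DeepView's inverse map can thus be reduced to linear order, and no further. Before attributing an island to the model, one should look for a connecting path in the input space. The exact constant between $1/6$ and $2/9$ remains open, and the first undecided case is $n=10$.

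## A Appendix: Proofs

We use three published facts.

- **Borsuk–Ulam theorem** [14]. Fewer than $n$ continuous odd real functions on $S^{n-1}$ have a common zero.
- **Crossing lemma** [15]. In a rectangle, every path from the left side to the right side meets every path from the bottom to the top.
- **Warren's bound** [16]. The complement of the zero set of a polynomial of degree at most $r\ge1$ on $\mathbb R^d$ has at most $6(2r)^d$ components.

### A.1 The lower bound

For a nonempty compact set $K\subset\mathbb R^2$, record its left, right and top extremes:
$$p(K)=\Big(\min_{z\in K}z_1,\ \max_{z\in K}z_1,\ \max_{z\in K}z_2\Big)\in\mathbb R^3 .$$

**Lemma 1.** *If $K,K'\subset\mathbb R^2$ are nonempty, compact, path-connected and disjoint, then $p(K)\neq p(K')$.*

*Proof.* Suppose that $p(K)=p(K')=(l,r,t)$. Let $b$ be the least second coordinate in $K\cup K'$, attained, say, in $K$. Both sets lie in $[l,r]\times[b,t]$. If $l=r$ or $b=t$, both contain the point $(l,t)$. Otherwise $K$ contains a path from the bottom to the top, and $K'$ contains a path from left to right. These paths meet. ∎

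Next we construct the moving sets. Fix $\varepsilon>0$ and a subdivision of $\Omega$ into closed square cells, with grid graph $G$. Let $\mathcal F$ consist of those $F\in C(\Omega)$ whose oscillation on every cell is less than $\varepsilon$.

**Lemma 2.** *To every $F\in\mathcal F$ and every vertex $v$ with $F(v)\ge3\varepsilon$, one can assign a compact path-connected set $K_F(v)$ such that:*

*(a) $v\in K_F(v)\subset\{F>0\}$;*

*(b) $K_F(v)=K_F(v')$ whenever $v$ and $v'$ are joined by a walk in $G$ along which $F\geq3\varepsilon$;*

*(c) for fixed $v$, the point $p(K_F(v))$ depends continuously on $F$.*

*Proof.* Parametrize walks in $G$ so that each edge takes unit time. For a walk $\gamma$ starting at $v$, define
$$c_F(\gamma,t)=\int_0^t\Big(3\varepsilon-\min_{0\le s'\le s}F(\gamma(s'))\Big)_+\,ds .$$
Let $K_F(v)$ be the set of all points $\gamma(t)$ with $c_F(\gamma,t)\le\varepsilon$, where $t$ need not be an integer. The cost is nondecreasing in $t$, so this set is path-connected and contains $v$.

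(a) During a time interval of length at most one, $\gamma$ stays on two consecutive edges, so $F\circ\gamma$ varies by less than $2\varepsilon$. Suppose that $F(\gamma(t))\le0$. Then $t>1$, and $F\circ\gamma<2\varepsilon$ on $[t-1,t]$. The integrand exceeds $\varepsilon$ on this interval, so $c_F(\gamma,t)>\varepsilon$.

(b) Prefixing a walk along which $F\ge3\varepsilon$ does not change the cost. This gives both inclusions.

(c) Let $M$ be the number of vertices of $G$. If $t\ge M$, the walk repeats a vertex by time $t$. Deleting the closed subwalk between the two visits keeps the endpoint. It does not increase the cost, since later running minima can only rise. Hence it suffices to consider the finitely many walks from $v$ with exactly $M$ edges:
$$K_F(v)=\bigcup_\gamma\gamma([0,\tau_\gamma(F)]),\qquad \tau_\gamma(F)=\max\{t\in[0,M]:c_F(\gamma,t)\le\varepsilon\}.$$
In particular, $K_F(v)$ is compact.

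The integrand is nondecreasing in $s$, so the cost is strictly increasing once it is positive. Thus $c_F(\gamma,t)<\varepsilon$ for $0\le t<\tau_\gamma(F)$, and $c_F(\gamma,t)>\varepsilon$ for $\tau_\gamma(F)<t\le M$. For fixed $t$, these strict inequalities survive small changes of $F$. Therefore each $\tau_\gamma$ is continuous, and so is $p(K_F(v))$. ∎

The next lemma uses the lexicographic stratification of point configurations, which goes back to Fox and Neuwirth [17]. Here the points are also allowed to appear and to merge.

**Lemma 3.** *Let $A_v\subset S^{n-1}$ be finitely many open sets and let $p_v:A_v\to\mathbb R^3$ be continuous. Put*
$$P(u)=\{p_v(u):u\in A_v\},\qquad Q(u)=P(u)\cup P(-u).$$
*If $P(u)\cap P(-u)=\emptyset$ and $1\le|Q(u)|\le k$ for all $u$, then $n\le3k-2$.*

*Proof.* The *$j$-prefix* of a point consists of its first $j$ coordinates. Let $q_j(u)$ be the number of distinct $j$-prefixes in $Q(u)$, and let $q=q_1+q_2+q_3$. The function $q$ is even and takes values in $\{3,\dots,3k\}$. Put $s(u)=1$ if the lexicographically largest point of $Q(u)$ lies in $P(u)$, and $s(u)=-1$ otherwise. The function $s$ is odd.

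We claim that $s$ is locally constant on each level set of $q$. Fix $u$. For each $z\in Q(u)$, choose one function $u'\mapsto p_v(u')$ or $u'\mapsto p_v(-u')$ that takes the value $z$ at $u$, and denote it by $z(u')$. For $u'$ near $u$, the point $z(u')$ is defined and belongs to $Q(u')$. It lies in $P(u')$ exactly when $z\in P(u)$. All strict inequalities between corresponding coordinates of these points persist near $u$. Hence $q_j(u')\ge q_j(u)$ for $j=1,2,3$.

If also $q(u')=q(u)$, all three inequalities are equalities. Equality for $j=3$ shows that the points $z(u')$ exhaust $Q(u')$. Equality for $j=1,2$ shows that equal prefixes remain equal, because distinct prefixes remain distinct. So $z\mapsto z(u')$ preserves the lexicographic order, and $s(u')=s(u)$. This proves the claim.

For each value $m$ taken by $q$, let $L_m^\pm=\{q=m,\ s=\pm1\}$. These two sets are nonempty and antipodal to each other. The function
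$$\Phi_m(u)=\operatorname{dist}(u,L_m^-)-\operatorname{dist}(u,L_m^+)$$
is continuous and odd on $S^{n-1}$. By the claim, it has no zero on $\{q=m\}$. We have found at most $3k-2$ continuous odd functions without a common zero, so $3k-2\geq n$. ∎

**Proof of Theorem 1.** After normalizing, we may assume that $\|F_u\|_\infty=1$ for all $u$. Put $k=\lceil (n+2)/3\rceil$ and let $0<\varepsilon\le1/4$. By uniform continuity on $S^{n-1}\times\Omega$, there is a grid for which all $F_u$ belong to $\mathcal F$. For each vertex $v$, set
$$A_v=\{u:F_u(v)>1-\varepsilon\},\qquad p_v(u)=p\big(K_{F_u}(v)\big).$$
Since $1-\varepsilon\ge3\varepsilon$, the map $p_v$ is defined and continuous on $A_v$ by Lemma 2.

The sets that give rise to $P(u)$ lie in $\{F_u>0\}$, and those that give rise to $P(-u)$ lie in $\{F_u<0\}$. So $P(u)\cap P(-u)=\emptyset$ by Lemma 1. Moreover $Q(u)\neq\emptyset$, because $|F_u|>1-\varepsilon$ at the corners of a cell in which $|F_u|$ attains the value one.

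Lemma 3 now yields a $u$ with $|Q(u)|\ge k$. Choose vertices $v_1,\dots,v_k$ that produce distinct points of $Q(u)$. They satisfy $|F_u(v_i)|>1-\varepsilon$, and we claim:

$$\text{no path in }\Omega\text{ on which }|F_u|\ge4\varepsilon\text{ joins two of the }v_i. \tag{2}$$

On such a path $F_u$ would have constant sign, say positive. Then $F_u>3\varepsilon$ on every cell that meets the path. The boundaries of these cells form a connected subgraph of $G$ that contains both endpoints. By Lemma 2(b), the endpoints would produce the same point of $Q(u)$. This proves (2).

Let $\varepsilon\to0$ along a sequence for which $u\to u^*$ and $v_i\to v_i^*$ for all $i$. Then $|F_{u^*}(v_i^*)|=1$. Suppose that $v_i^*$ and $v_j^*$, with $i\ne j$, lie in the same region of $F_{u^*}$. Regions are open in $\Omega$ and hence path-connected. Take a path joining the two points within the region, and add small closed discs around its endpoints, intersected with $\Omega$. On this compact path-connected set, $|F_{u^*}|$ has a positive lower bound. For small $\varepsilon$, the set contains $v_i$ and $v_j$, and $|F_u|\ge4\varepsilon$ on it. This contradicts (2).

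Hence $F_{u^*}$ has at least $k$ peaked regions. At least half of these have the same sign, and they are islands of $F_{u^*}$ or of $F_{-u^*}$. ∎

**Proof of Corollary 1.** Choose affine functions $\ell_i$ with $\ell_i(x_j)=\delta_{ij}$. For $u\in S^{n-1}$, put
$$h_u=\frac{c}{\max_i|u_i|}\sum_iu_i\ell_i .$$
Under the assumptions of (b), the family $F_u=h_u\circ g_{h_u}$ is continuous and odd, and $\|F_u\|_\infty\ge c$. Theorem 1 gives (b), and (a) is the special case $g_h=g$.

For (c), apply (a) to $g_0$ and scale $h$ so that $\|h\circ g_0\|_\infty=1$. Let $h_t=t(h-\frac12)$. For small $t>0$ we have $\|h\circ g_{h_t}-h\circ g_0\|_\infty<\frac12$. Then $\{h_t\circ g_{h_t}>0\}$ lies in $\{h\circ g_0>0\}$ and meets each of its peaked islands. ∎

### A.2 The constructions

**Proof of Theorem 2.** For $d\ge2$, any $n$ distinct interior points of $\Omega$ can be moved to any other $n$ distinct interior points by a homeomorphism of $\Omega$. This does not change the number of islands. It therefore suffices to construct $g$ for one layout.

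*Case $d=2$.* Let $\delta\in\{1,2\}$. We first show that a polynomial of degree at most $\delta$ on $\mathbb R^3$ is positive on a subset of the unit sphere $S^2$ with at most $\delta$ components. Otherwise, take $\delta+1$ points in different components. They lie on a circle in $S^2$, on which the polynomial is a trigonometric polynomial of degree at most $\delta$. It takes a nonpositive value between any two consecutive chosen points. After subtracting a small positive constant, it has at least $2\delta+2$ sign changes, which is impossible.

Split the data into groups of nine and at most one smaller group. Put $\delta_j=1$ if group $j$ has at most four points, and $\delta_j=2$ otherwise. Then $\sum_j\delta_j=\lceil 2n/9\rceil$. The polynomials of degree at most one and at most two restrict to spaces of dimension four and nine on $S^2$. Hence there is a polynomial map $\varphi_j:S^2\to\mathbb R^D$ of degree at most $\delta_j$ that takes the values of group $j$ at suitable distinct nodes. Let $\nu_j\in S^2$ be a further point, and let $o$ be the mean of the points $\varphi_j(\nu_j)$.

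Choose disjoint closed discs $B_j'$ in the interior of $\Omega$ and smaller concentric closed discs $B_j$. Let $\psi_j:B_j\to S^2$ be a continuous map that collapses $\partial B_j$ to $\nu_j$ and sends the interior homeomorphically onto $S^2\setminus\{\nu_j\}$. Define $g$ as follows.

- On $B_j$, let $g=\varphi_j\circ\psi_j$.
- On $B_j'\setminus B_j$, interpolate linearly in the radius from $\varphi_j(\nu_j)$ to $o$.
- On the rest of $\Omega$, let $g=o$.

This map is continuous and takes the values $x_i$ at distinct interior points.

Fix a linear classifier $h$. The map $\psi_j$ is a closed surjection with connected fibres, so preimages of connected sets are connected. Therefore $\{h\circ g>0\}\cap B_j$ has at most $\delta_j$ components.

It remains to show that every island meets some $B_j$. From a positive point of an annulus, move radially in a direction in which $h\circ g$ does not decrease. This leads to $B_j$ or to the outer part of $\Omega$, which is connected. If the outer part is positive, then $h(o)>0$, so $h(\varphi_j(\nu_j))>0$ for some $j$. The whole $j$-th annulus is then positive and joins the outer part to $B_j$. Hence $\operatorname{isl}(g)\le\sum_j\delta_j$.

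*Case $d=3$.* Remove the interior of one facet from the boundary of the four-dimensional cyclic polytope with $n+4$ vertices. The result is a triangulated three-dimensional ball with $n$ interior vertices, in which any two vertices span an edge. Identify it with $\Omega$. Send the interior vertices to $x_1,\dots,x_n$ and the other four vertices to $x_1$, and extend linearly on simplices. The positive part of each simplex is convex and, if nonempty, contains a vertex. Any two positive vertices are joined by a positive edge. So there is at most one island. ∎

### A.3 The Student-t inverse map

The lower bound obtains polynomials as limits of kernel expansions, as in the theory of flat radial basis functions [18], and then uses Chmutov's classical sums of Chebyshev polynomials. Its main step is that $O(k)$ collinear centres suffice to produce the $k$-th power of a coordinate. For this we write the kernel in terms of the Poisson kernel of a half-plane. A related half-plane representation gives upper bounds in one variable in [19].

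**Proof of Theorem 3.** The weights in (1) are positive and sum to one. Hence $h\circ\pi^{-1}$ has the sign of $\sum_j h(\theta_j)w_j/\sigma_j$, an element of $W=\operatorname{span}(w_1,\dots,w_n)$. In this proof, $y_1,\dots,y_d$ denote the coordinates of $y$, and $\mathrm i$ is the imaginary unit.

*Upper bound.* Clearing the positive denominators gives a polynomial $H$ of degree at most $2n-2$ with the same sign. Each island contains a component of the complement of the zero set of $H(y)\prod_{l}(1-y_l^2)$. Warren's bound gives the claim.

*Lower bound.* The image of $\pi^{-1}$ lies in the affine hull of $\theta_1,\dots,\theta_n$, so these points are affinely independent. Thus every element of $W$ arises from a linear classifier. By rescaling $y$ we may assume $a=1$, and $\Omega$ remains a neighbourhood of the origin.

Put $m=\lfloor n/d\rfloor$ and $q=\lfloor (m-2)/4\rfloor$. Let $t_1e_1,\dots,t_me_1$ be distinct centres on the first axis. With
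$$s=\sqrt{1+y_2^2+\dots+y_d^2},\qquad \zeta=y_1+\mathrm is,$$
we have
$$\frac1{1+\|y-t_je_1\|^2}=-\frac1s\operatorname{Im}\frac1{\zeta-t_j}.$$
For $0\le k\le2q$ and real $\alpha_k,\beta_k$, consider
$$R_k(\zeta)=\frac{(1+\zeta^2)^k(\alpha_k+\beta_k\zeta)}{\prod_{j=1}^m(\zeta-t_j)} .$$
The numerator has real coefficients and degree at most $4q+1<m$. By partial fractions, $s^{-1}\operatorname{Im}R_k(\zeta)$ belongs to $W$. Since $\alpha_k+\beta_k\mathrm i$ can be any complex number, we may arrange that
$$R_k(\zeta)=\mathrm i(\zeta-\mathrm i)^k+O(|\zeta-\mathrm i|^{k+1})\qquad(\zeta\to\mathrm i).$$

Substitute $y=\eta z$ with $z\in[-1,1]^d$ and let $\eta\to0$. Then $s=1+O(\eta^2)$ and $\zeta-\mathrm i=\eta z_1+O(\eta^2)$. It follows that
$$\eta^{-k}s^{-1}\operatorname{Im}R_k(\zeta)\longrightarrow z_1^k$$
uniformly in $z$. The same argument applies to every axis. Hence there are $F_\eta\in W$ such that $F_\eta(\eta z)$ converges uniformly on $[-1,1]^d$ to
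$$T(z)=\sum_{l=1}^dT_{2q}(z_l)-d+1,$$
where $T_{2q}$ is the Chebyshev polynomial of degree $2q$.

On $[-1,1]$ we have $|T_{2q}|\le1$. This polynomial equals $-1$ at $q$ points and reaches $1$ between any two consecutive ones. The products of the resulting $q-1$ intervals are $(q-1)^d$ boxes with disjoint interiors. On the boundary of each box $T\le-1$, and in its interior $T$ attains the value $1$. For small $\eta$, each rescaled box therefore lies in $\Omega$ and contains an island of $F_\eta$. Finally, $q-1\ge(m-9)/4\ge n/(4d)-3\ge0$. ∎
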